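# How Much Latent Homophily Can Evidence of Contagion Survive?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity analyses for contagion start from the association between an ego's outcome and one alter's lagged outcome. If egos respond to the average of $d$ alters, this association is of order $1/d$, and any fixed amount of latent homophily eventually explains it. We ask whether this fragility belongs to the data or only to the risk ratio. The setting is one fixed network, two waves of binary outcomes, and latent traits of bounded strength that may be arranged on the network in any way. Contagion makes certain contrasts between the waves less variable than such traits allow. We give a finite-sample test based on this variance deficit, and bound the error exponent of the best possible test above and below in terms of the deficit. For assortative regular networks with $d\ge\sqrt n$, the bounds yield a sharp threshold. Contagion can be established if a growing number of network eigenvalues lie above an explicit critical value, and by no test if all but boundedly many lie below it. The critical value does not depend on the degree. On sparser clustered networks we determine the threshold up to a constant factor.

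**MSC:** 62D20, 91D30, 62G10.

**Keywords:** contagion, homophily, design sensitivity, network spectrum, mixtures of product measures.

## 1. Introduction

Similar outcomes at the two ends of a tie may reflect contagion, or they may reflect unobserved traits that produced the tie [15]. A sensitivity analysis limits the strength of those traits and asks whether contagion is still needed to explain the data [17]. Clark [3] carries this out for one fixed network and two waves of binary outcomes, dividing the connected-dyad risk ratio by a bias factor. In the simulations there, power falls from 0.68 to 0.29 to 0.02 as latent susceptibility grows.

We ask how much of this loss is unavoidable. Suppose contagion is real and there is no confounding, but a critic may postulate latent homophily of a given strength. Up to what strength can *some* analysis refute the critic? This is Rosenbaum's design sensitivity [12], optimized over all tests.

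For the risk ratio the answer is discouraging. One alter carries only $1/d$ of the total influence on an ego, while confounding is not divided among alters. The tolerable strength therefore tends to zero as the degree grows.

We show that the data can be far more robust. Latent traits can make a sum over nodes much more variable than independence predicts, but only slightly less variable. Under contagion, a community's second wave follows the chance fluctuations of its first wave, and a suitable difference between the two is unusually stable. A test of this stability can tolerate an amount of homophily that does not shrink with the degree. Our main result includes a converse: when no such deficit exists, there is a latent-homophily law close to the entire joint law of the data. One consequence is that clustered networks, which look the most homophilous, support the most robust conclusions.

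The closest methodological work is by Ver Steeg and Galstyan [18, 19], who treat latent homophily as a convex hull of product laws and find separating inequalities by convex programming. Their inequalities concern single dyads and use time-homogeneous transitions, a restriction that is empty with two waves. Other approaches model network formation [11] or require negative controls [5]. We use neither.

Variance has been used to detect social interactions in [8, 9], where the signal is *excess* variance and restrictions on sorting are needed. That mixing cannot remove variance is familiar from finite exchangeability [4], and our matrix criterion resembles Frisch's constraint in errors-in-variables models [7]. Exponential rates for particular sensitivity analyses appear in [13]. Approximations by mixtures of product measures are studied in [1, 6], and [2] obtains an exact Gaussian mixture by adding a diagonal matrix to an interaction. These constructions do not confine the component means to a prescribed interval, as a sensitivity model requires. We are not aware of an earlier optimal design sensitivity for contagion.

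Section 2 gives the setting and Section 3 defines the deficit. Section 4 develops the test, Section 5 establishes its optimality, and Section 6 compares it with the risk ratio. Proofs are in Appendix A.

## 2. Notation and Setup

All statements are conditional on an undirected network $A$ with $n$ nodes and degrees $d\le d_i\le Kd$, where $d\ge1$ and $K$ is fixed. Let $W_{ij}=A_{ij}/d_i$. We write $Z_i=Y_i^{t-1}$ and $Y_i=Y_i^t$ for the two binary outcomes of node $i$. There are no measured covariates.

### 2.1 Latent homophily of bounded strength

**Definition 2.1** (No contagion). A law of the outcomes belongs to $\mathcal N(a,b)$ if there is a latent variable $U$ such that, given $U$:

1. the pairs $(Z_i,Y_i)$, $i=1,\dots,n$, are independent;
2. the $n$ risks $\Pr(Z_i=1\mid U)$ lie in an interval of length $2a$, and the $n$ risks $\Pr(Y_i=1\mid U)$ lie in an interval of length $2b$.

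The first condition holds in the causal graph of [3, 15] once the contagion arrows are deleted. The law of $U$ given $A$ is unrestricted, and $Y_i$ may depend on the ego's own lag $Z_i$. The second condition is the sensitivity restriction. On the difference scale, $a$ and $b$ play the roles of the composition and outcome-risk parameters of [3].

### 2.2 The contagion benchmark

Design sensitivity is evaluated in a situation with a real effect and no hidden bias [12].

**Definition 2.2** (Benchmark). Under $P$, the $Z_j$ are independent Bernoulli$(p)$. Given $Z$, the $Y_i$ are independent with
$$P(Y_i=1\mid Z)=q+\beta\sum_jW_{ij}(Z_j-p).$$

Thus $\beta$ is the effect of changing all of an ego's alters. Put $v=p(1-p)$ and $v'=q(1-q)$.

**Assumption 2.1** (Interior parameters). We have $0<p<1$ and $a,b,\beta>0$, with $q-\beta p>0$, $q+\beta(1-p)<1$, and
$$\frac a{\min(p,1-p)}+\frac b{\min(q,1-q)}<1.$$

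On a $d$-regular network, the connected-dyad risk ratio and the controlled direct effect of [3] both equal
$$\frac{q+\beta(1-p)/d}{q-\beta p/d}=1+O(1/d).\tag{1}$$
Any fixed bias factor above one exceeds (1) for large $d$. We compare this with the best that any procedure can do.

**Definition 2.3** (Evidence for contagion). With the infimum taken over all tests $\phi$, let
$$\mathcal I(a,b)=-\log\inf_\phi\Big\{\sup_{Q\in\mathcal N(a,b)}E_Q\phi+E_P(1-\phi)\Big\}.$$

Along a sequence of networks, a *consistent* test, one whose two error probabilities both vanish, exists exactly when $\mathcal I(a,b)\to\infty$.

## 3. The Variance Deficit

Let $X_i=(Z_i-p,\,Y_i-q)^\top$, and stack these into $X\in\mathbb R^{2n}$. Matrices are partitioned into $2\times2$ blocks by node, and $G_{\rm diag}$ denotes the block-diagonal part of $G$.

Under $P$ we have $\operatorname{Cov}(X)=\mathbf V+M$. Here $\mathbf V$ is block diagonal with blocks $V=\operatorname{diag}(v,v')$, while $M_{ii}=0$ and
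$$M_{ij}=\begin{pmatrix}0&\beta vW_{ji}\\ \beta vW_{ij}&\beta^2v(WW^\top)_{ij}\end{pmatrix},\qquad i\ne j.$$

Without contagion, all covariance between nodes comes from their latent risks. The critic must therefore complete $M$ to a covariance matrix by supplying diagonal blocks. The largest blocks that risks in the prescribed intervals can supply are
$$\Sigma_i=\begin{pmatrix}a^2&\sigma_i\\ \sigma_i&b^2\end{pmatrix},\qquad|\sigma_i|\le ab.\tag{2}$$
Let $\boldsymbol\Sigma$ be the corresponding block-diagonal matrix. For symmetric $G$, let $G_-\succeq0$ denote its negative part.

**Definition 3.1** (Variance deficit).
$$\mathcal D(a,b)=\min_{|\sigma_i|\le ab}\operatorname{tr}(\boldsymbol\Sigma+M)_-.$$

We have $\operatorname{tr}G_-=\max_{0\preceq\Pi\preceq I}\{-\operatorname{tr}\Pi G\}$. The minimax theorem for bilinear functions therefore gives the semidefinite program
$$\mathcal D(a,b)=\max_{0\preceq\Pi\preceq I}\{-\operatorname{tr}(\Pi M)-\Lambda_{a,b}(\Pi)\},\tag{3}$$
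where
$$\Lambda_{a,b}(\Pi)=\sum_i\big(a^2\Pi_{ii}^{11}+b^2\Pi_{ii}^{22}+2ab\,|\Pi_{ii}^{12}|\big).$$
The matrix $\Pi$ selects contrasts, and $\Lambda_{a,b}(\Pi)$ bounds the variance that latent traits can remove from them.

## 4. One-Sided Inference

Fix $0\preceq\Pi\preceq I$ and the centering $(p,q)$ without using the outcomes. Let $\tau=\operatorname{tr}\Pi$ and define
$$S=X^\top\Pi X-\min_{z\in\mathbb R^2}\sum_i(X_i-z)^\top\Pi_{ii}(X_i-z)+\Lambda_{a,b}(\Pi).$$
The first term is the observed variation of the contrasts. The second estimates their variation under independence, and the third is the allowance for homophily. Negative values are evidence of contagion.

**Theorem 4.1** (Finite-sample validity). *For every network, every $Q\in\mathcal N(a,b)$ and every $0\le\lambda\le1/6$,*
$$E_Q\,e^{-\lambda S}\le e^{6\lambda^2\tau}.$$
*Consequently, the test that rejects when*
$$S\le-\max\Big\{\sqrt{24\tau\log(1/\alpha)},\ 12\log(1/\alpha)\Big\}$$
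*has level at most $\alpha$.*

Validity does not rely on the benchmark, which serves only to choose $\Pi$ and the centering.

## 5. Design Sensitivity

Below, $C$ denotes a constant that depends only on $p,q,\beta,a,b,K$ and the stated margin $\delta$ or $\epsilon$.

### 5.1 General networks

**Theorem 5.1** (The deficit governs the evidence). *Under Assumption 2.1, let $0<\delta<\min(a,b)$. Then*
$$\mathcal I(a,b)\ge C^{-1}\mathcal D(a+\delta,b+\delta)-C,$$
*and a test based on $S$ achieves this bound. If also $d\ge(\log n)^2$, then*
$$\mathcal I(a,b)\le C\Big\{\mathcal D(a-\delta,b-\delta)+\frac n{d^2}+1\Big\}.$$

The deficit involves only second moments, yet the upper bound applies to every test. Its proof builds latent traits with four possible values, node by node, with a prescribed covariance. Three log-likelihoods then reduce to Gaussian log-determinants, whose leading terms cancel.

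### 5.2 A critical eigenvalue

For a regular network, let $w_1,\dots,w_n$ be the eigenvalues of $W=A/d$. Define
$$w^*=\frac{2ab}{\beta\,\{p(1-p)-a^2\}}.\tag{4}$$

**Theorem 5.2** (Counting eigenvalues). *Under Assumption 2.1, for each $\epsilon>0$ there are $C$ and $\epsilon'>0$ such that every regular network satisfies*
$$\mathcal I(a,b)\ge C^{-1}\,\#\{k:w_k\ge w^*+\epsilon\}-C.$$
*If also $d\ge(\log n)^2$, then*
$$\mathcal I(a,b)\le C\Big(\#\{k:w_k\notin[-\epsilon',w^*-\epsilon]\}+\frac n{d^2}+1\Big).$$

Consider a sequence of regular networks with $n\to\infty$. Its *spectral edge* is
$$r=\sup\big\{w:\ \#\{k:w_k>w\}\to\infty\big\}.$$
Call the sequence *assortative* if, for each $\epsilon>0$, the number of eigenvalues below $-\epsilon$ stays bounded.

**Corollary 5.1** (Sharp threshold). *Under Assumption 2.1, a consistent test exists if*
$$\beta r\,\{p(1-p)-a^2\}>2ab.$$
*If the inequality is strictly reversed, the sequence is assortative, and $d\ge\sqrt n$, then no consistent test exists.*

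For $a=b$, within the range of Assumption 2.1, the optimal design sensitivity is therefore
$$a^*=\sqrt{\frac{\beta r\,p(1-p)}{2+\beta r}}.\tag{5}$$

Three assortative examples with growing degree show the role of the network.

- A growing number of disjoint complete groups has $r=1$.
- Place the nodes in an $m\times m$ array and join those sharing a row or column, so that each node has two affiliations. The eigenvalues are $1$, $(m-2)/(2m-2)$ with multiplicity $2m-2$, and $-1/(m-1)$. Hence $r=1/2$.
- Networks whose nontrivial eigenvalues tend to zero have $r=0$. When $d\ge\sqrt n$, no test on such networks consistently withstands any fixed $a,b>0$.

Linearity of the benchmark is inessential when $d/\sqrt n\to\infty$. Suppose instead that the risk is $F(\sum_jW_{ij}Z_j)$, where $F\in C^2[0,1]$, $F(p)=q$ and $F'(p)=\beta$. The Kullback–Leibler divergence of this law from $P$ is at most a constant times $\sum_iE(\sum_jW_{ij}Z_j-p)^4=O(n/d^2)$. Corollary 5.1 then carries over by Pinsker's inequality.

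### 5.3 Networks of any degree

For small degrees we have an exact converse with a cruder constant.

**Proposition 5.1** (Exact imitation). *Under Assumption 2.1, if $12\beta p(1-p)\le ab$, then $P\in\mathcal N(a,b)$ on every regular network.*

Thus, on any sequence of regular networks with $r>0$, including sequences of bounded degree, contagion is undetectable for $\beta\le ab/(12v)$. It is detectable for $\beta>2ab/\{r(v-a^2)\}$.

## 6. Comparison with the Connected Risk Ratio

Take $p=q=\beta=1/2$ and $a=b$. The critic proposes two equally common latent types with risks $1/2\pm a$ in each wave. With $x=2a$, the latent risk ratio is $(1+x)/(1-x)$.

Without lag adjustment, the composition parameters of [3] are $1+x$ and $1/(1-x)$. The bias factor of [3, Proposition 4.1] is then
$$\frac{(1+x)^2}{1+2x-x^2}\cdot\frac{1+x}{(1-x)(1+2x)}.$$
Equating this with (1) gives the first two rows of Table 1. The other rows come from (5).

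**Table 1.** Latent homophily that each analysis can withstand in large samples.

| Analysis | Network | Limiting $a$ | Latent risk ratio |
|---|---|---|---|
| Connected-dyad bound | degree 27 | 0.052 | 1.23 |
| Connected-dyad bound | degree 100 | 0.026 | 1.11 |
| Variance deficit | two affiliations per node | 0.167 | 2.00 |
| Variance deficit | many equal disjoint groups | 0.224 | 2.62 |

Degree 27 is about the mean degree of the legislative network in [3]. The last row is attainable at every group size.

## 7. Discussion

The fragility of dyadic evidence for contagion is partly a property of the summary. The risk ratio sets the permitted confounding against the effect $\beta/d$ of one alter. The optimal analysis sets it against $\beta r$, the effect of all alters discounted by the spectral edge of the network.

The gain uses the conditional independence of nodes in the causal graph, which the population bound of [3] does not need. Our test also addresses the null hypothesis of no contagion, and does not bound the size of an effect. Its critical value is conservative, and we make no claim about power on a few hundred nodes.

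The power results concern the benchmark. Latent clustering that is actually present adds variance and can hide the deficit, although it cannot invalidate the test within $\mathcal N(a,b)$. Finally, for $d<\sqrt n$ we have not shown that (4) is the exact boundary for consistency. In that range Theorem 5.2 bounds the error exponent when $d\ge(\log n)^2$, and Proposition 5.1 locates the boundary up to a constant when $r>0$.

## Appendix A. Proofs

Call a symmetric matrix *diffuse* if its operator norm is $O(1)$, its entries are $O(1/d)$, and its rows have Euclidean norm $O(d^{-1/2})$. The matrix $W$ has entries at most $1/d$, row sums one, and column sums at most $K$. It follows that $\|W\|\le\sqrt K$ and that $M$ is diffuse.

### A.1 Validity

We use a Hanson–Wright bound with explicit constants, proved as in [14].

**Lemma A.1.** *Let $e_1,\dots,e_n$ be independent, each obtained by centering a random element of $\{0,1\}$ or $\{0,1\}^2$. Let $G$ be symmetric with zero diagonal blocks and $\|G\|\le1$. For every vector $\theta$ and $|\lambda|\le1/6$,*
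$$\log E\exp\{\lambda(e^\top Ge+\theta^\top e)\}\le\lambda^2\big(4\|G\|_F^2+|\theta|^2/2\big).$$

*Proof.* Hoeffding's lemma gives $E\exp(\theta^\top e)\le\exp(|\theta|^2/4)$.

Let $J$ be a uniformly random set of nodes and put $F=G_{J,J^c}$. Then $e^\top Ge=4E_J(e_J^\top Fe_{J^c})$. Fix $J$, let $g$ be standard Gaussian, and let $s_k\le1$ be the singular values of $F$. Two uses of Hoeffding's bound give
$$
\begin{aligned}
E\exp(8\lambda e_J^\top Fe_{J^c})
&\le E\exp(16\lambda^2|Fe_{J^c}|^2)
=E\exp(\sqrt{32}\,\lambda g^\top Fe_{J^c})\\
&\le E\exp(8\lambda^2|F^\top g|^2)=\prod_k(1-16\lambda^2s_k^2)^{-1/2}.
\end{aligned}
$$
Since $16\lambda^2<1/2$ and $\|F\|_F^2\le\|G\|_F^2/2$, the product is at most $\exp(8\lambda^2\|G\|_F^2)$. By Jensen's inequality this also bounds $E\exp(2\lambda e^\top Ge)$. Cauchy–Schwarz combines the quadratic and linear bounds. ∎

*Proof of Theorem 4.1.* Condition on $U$. Put $m_i=E(X_i\mid U)$ and $e_i=X_i-m_i$. Let $z$ be the center of the smallest coordinate rectangle containing the $m_i$. Then
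$$\sum_i(m_i-z)^\top\Pi_{ii}(m_i-z)\le\Lambda_{a,b}(\Pi),\qquad|m_i-z|^2\le\tfrac12.$$
Using this $z$ in place of the minimizer gives
$$S\ge m^\top\Pi m+\theta^\top e+e^\top(\Pi-\Pi_{\rm diag})e,\qquad\theta_i=2(\Pi m)_i-2\Pi_{ii}(m_i-z).$$
Because $0\preceq\Pi\preceq I$, we have $|\theta|^2\le8m^\top\Pi m+4\tau$. Also $\|\Pi-\Pi_{\rm diag}\|\le1$ and $\|\Pi-\Pi_{\rm diag}\|_F^2\le\tau$. Lemma A.1 yields
$$\log E(e^{-\lambda S}\mid U)\le(4\lambda^2-\lambda)\,m^\top\Pi m+6\lambda^2\tau\le6\lambda^2\tau.$$
The level follows from Markov's inequality with $\lambda=\min\{1/6,\sqrt{\log(1/\alpha)/(6\tau)}\}$. ∎

### A.2 The lower bound in Theorem 5.1

Let $\Pi$ attain (3) at $(a+\delta,b+\delta)$, and form $S$ with the allowance $\Lambda_{a,b}(\Pi)$. Put $\Theta=\mathcal D(a+\delta,b+\delta)+\delta^2\tau$.

By weighted least squares, the minimum in $S$ equals $X^\top(\Pi_{\rm diag}-B)X$, where $0\preceq B\preceq\Pi_{\rm diag}$ and $B$ has rank at most two. Thus $S=X^\top HX+\Lambda_{a,b}(\Pi)$ with $H=\Pi-\Pi_{\rm diag}+B$. Here $\|H\|\le1$ and $\|H\|_F^2\le4\tau$. Since $\Lambda_{a+\delta,b+\delta}(\Pi)\ge\Lambda_{a,b}(\Pi)+\delta^2\tau$,
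$$E_PS\le\operatorname{tr}(\Pi M)+\Lambda_{a,b}(\Pi)+C\le-\Theta+C.$$

We claim that
$$\log E_P\exp\{\lambda(S-E_PS)\}\le C\lambda^2\tau,\qquad0\le\lambda\le1/C.\tag{6}$$
Write $\tilde Z=Z-p$, $\pi_i=P(Y_i=1\mid Z)$ and $e_i=Y_i-\pi_i$. Then
$$X^\top HX=\tilde Z^\top H_1\tilde Z+e^\top H_2\tilde Z+e^\top H_3e,$$
with $\|H_k\|\le C$ and $\|H_k\|_F^2\le C\tau$. The identity $e_i^2=\pi_i(1-\pi_i)+(1-2\pi_i)e_i$ turns diagonal terms into linear ones. Lemma A.1, rescaled and applied given $Z$, shows that
$$E_P(e^{\lambda S}\mid Z)\le\exp\{\lambda\Phi(\tilde Z)+C\lambda^2\tau\},\qquad\Phi=E_P(S\mid Z)+C\lambda|H_2\tilde Z|^2.$$
The function $\Phi$ is a quadratic polynomial with mean $E_PS+O(\lambda\tau)$. Its matrix has bounded operator norm, and its nonconstant coefficients have sum of squares $O(\tau)$. Linearizing the diagonal and applying Lemma A.1 once more proves (6).

Reject when $S\le-\Theta/2$. Since $\tau\le\Theta/\delta^2$, Theorem 4.1 and (6) with a small constant $\lambda$ bound both error probabilities by $Ce^{-\Theta/C}$. ∎

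### A.3 The upper bound in Theorem 5.1

Write $\mathcal D_-=\mathcal D(a-\delta,b-\delta)$. The Bretagnolle–Huber inequality [16, Lemma 2.6] implies that every test satisfies $E_Q\phi+E_P(1-\phi)\ge\frac12e^{-\mathrm{KL}(Q\|P)}$. It therefore suffices to find $Q\in\mathcal N(a,b)$ with
$$\mathrm{KL}(Q\|P)\le C(\mathcal D_-+n/d^2+1).\tag{7}$$
Let $\pi$ be the law of one $X_i$ under $P$; its two coordinates are independent. For bounded $n$, the choice $Q=\pi^n$ satisfies (7). We may thus assume that $n$, and hence $d$, is large.

**Step 1: repairing the covariance.** Take the $\sigma_j$ that attain $\mathcal D_-$, and form $\Sigma_j$ by (2) with the full values $a,b$. This adds at least $\delta^2I$ to each block, so $\Sigma_j\succeq\delta^2I$. Put
$$\eta=\delta^2/2,\qquad N=(\boldsymbol\Sigma+M-\eta I)_-.$$
Monotonicity of eigenvalues gives $\operatorname{tr}N\le\mathcal D_-$.

Suppose $f$ is an eigenvector of $\boldsymbol\Sigma+M-\eta I$ with eigenvalue $-s<0$. Then $(\Sigma_j-\eta I+sI)f_j=-(Mf)_j$, so $|f_j|\le|(Mf)_j|/\eta$. Summing squares over an orthonormal set of such $f$ gives $O(1/d)$, because $M$ is diffuse. Hence the diagonal entries of $N$ are $O(1/d)$. Since $N\succeq0$ and $\|N\|=O(1)$, the matrix $N$ is diffuse.

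Consequently $M'=M+N-N_{\rm diag}$ is diffuse, has zero diagonal blocks, and satisfies
$$\boldsymbol\Sigma+M'\succeq\tfrac\eta2I,\qquad\|M'-M\|_{\rm tr}\le2\mathcal D_-,\tag{8}$$
where $\|\cdot\|_{\rm tr}$ is the trace norm.

**Step 2: a Gaussian reference.** On the four points $u=(\pm a,\pm b)$, define
$$\nu_j(u)=\frac14\Big(1+\frac{\sigma_ju_1u_2}{a^2b^2}\Big),\qquad\mu_j(u,x)=\nu_j(u)\,\pi(x)\,(1+x^\top V^{-1}u).$$
The law $\nu_j$ is symmetric about zero and has covariance $\Sigma_j$. By Assumption 2.1, $\mu_j$ is a probability law whose atoms are bounded below. Under $\mu_j$,
$$X_j\sim\pi,\qquad E(X_j\mid U_j)=U_j,\qquad E(U_j\mid X_j)=\Sigma_jV^{-1}X_j.$$
Also $V-\Sigma_j=E\operatorname{Cov}(X_j\mid U_j)\succeq I/C$.

For this step only, let $U$ be centered Gaussian with covariance $\boldsymbol\Sigma+M'$. Let $X-U$ be independent centered Gaussian with covariance $\mathbf V-\boldsymbol\Sigma$. Write $T_j=(U_j,X_j)$ and $\operatorname{Cov}(T)=\mathcal C=\mathcal C_0+\mathcal E$. Here $\mathcal C_0$ is block diagonal, with the covariances of the $\mu_j$ as blocks, and $\mathcal E$ is diffuse. Both $\mathcal C$ and $\mathcal C_0$ have eigenvalues in $[1/C,C]$.

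Let $h_j^\circ$ be the best linear predictor of $U_j$ from $U_{<j}$. Put
$$\varepsilon_j=U_j-h_j^\circ,\qquad\xi_j=(\varepsilon_j,\,X_j-U_j).$$
The $\xi_j$ are uncorrelated and their covariances have eigenvalues in $[1/C,C]$. Every linear form in $T$ can be written as $\ell=\sum_k\alpha_k^\top\xi_k$. Call it *small* if
$$\max_k|\alpha_k|=O(1/d),\qquad\sum_k|\alpha_k|^2=O(1/d).$$

**Lemma A.2.** *A form $g^\top T$ is small if the entries of $g$ and $|g|^2$ are all $O(1/d)$. Further, let $J$ be a set of coordinates of $T$. Let $\zeta$ be a linear form in $T_j$ with bounded coefficients, uncorrelated with the coordinates of $T_j$ that belong to $J$. Then the best linear predictor of $\zeta$ from $T_J$ is small.*

*Proof.* The vector $\gamma=\operatorname{Cov}(T_J,\zeta)$ has entries $O(1/d)$ and norm $O(d^{-1/2})$. The predictor has coefficients $g=\mathcal C_{JJ}^{-1}\gamma$, so $|g|^2=O(1/d)$. By Cauchy–Schwarz, $(\mathcal C_0)_{JJ}\,g=\gamma-\mathcal E_{JJ}\,g$ has entries $O(1/d)$. The same then holds for $g$. In particular, $E|h_k^\circ|^2=O(1/d)$.

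Now let $g$ be any vector with these two bounds. The form $\ell=g^\top T$ has variance $O(1/d)$, and $\operatorname{Cov}(\ell,T_k)=O(1/d)$. Cauchy–Schwarz gives $\operatorname{Cov}(\ell,h_k^\circ)=O(1/d)$. Hence $\alpha_k=\operatorname{Cov}(\xi_k)^{-1}\operatorname{Cov}(\xi_k,\ell)=O(1/d)$, and $\sum_k|\alpha_k|^2\le C\operatorname{Var}\ell$. ∎

Thus $h_j^\circ=\sum_{k<j}L_{jk}\varepsilon_k$ for nonrandom matrices with $\sum_k\|L_{jk}\|^2=O(1/d)$.

**Step 3: the latent-homophily law.** Write $[k]=k\,1\{|k|\le\rho\}$, where $\rho>0$ is a sufficiently small constant. We now generate discrete variables. For $j=1,\dots,n$, put $h_j=[\sum_{k<j}L_{jk}\varepsilon_k]$ and draw $T_j=(U_j,X_j)$ from
$$\mu_j(u,x)\,(1+u^\top\Sigma_j^{-1}h_j).$$
Then set $\varepsilon_j=U_j-h_j$ and $\xi_j=(\varepsilon_j,X_j-U_j)$. Call the joint law $\bar Q$ and its $X$-marginal $Q$.

Each $h_j$ depends only on $U_{<j}$. Given $U$, the $X_j$ are therefore independent with means $U_j\in\{(\pm a,\pm b)\}$. Hence $Q\in\mathcal N(a,b)$.

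Expectations from here on are under $\bar Q$. Let $\mathcal F_j=\sigma(T_1,\dots,T_j)$. For every bounded function $\varphi$ of $T_j$,
$$E(\varphi\mid\mathcal F_{j-1})=\mu_j(\varphi)+c_\varphi^\top h_j,\tag{9}$$
with $c_\varphi$ bounded and nonrandom. The $\xi_j$ are bounded martingale differences. Azuma's inequality gives $\bar Q(|\ell|>t)\le2e^{-dt^2/C}$ for every small form in $\xi$.

Call an error *negligible* if it is smaller than every negative power of $n$. We use $O(n)$ small forms, and $d\ge(\log n)^2$. The probability that any truncation is active is therefore negligible. When none is active, the linear relation between $T$ and $\xi$ is the same as in Step 2. All forms are bounded by a power of $n$. Inside expectations we may thus drop truncations, and identify forms in $T$ with forms in $\xi$, at negligible cost.

In particular $Eh_j$ is negligible. Symmetry of $\nu_j$ gives $E(U_jU_j^\top\mid\mathcal F_{j-1})=\Sigma_j$. So, up to negligible error, $\Delta_j=E\varepsilon_j\varepsilon_j^\top$ satisfies
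$$\Delta_j=\Sigma_j-\sum_{k<j}L_{jk}\Delta_kL_{jk}^\top.$$
The Gaussian innovation covariances satisfy the same recursion. Errors do not accumulate, since $\sum_k\|L_{jk}\|^2\le1/2$. Moreover, $X_j-U_j$ is uncorrelated with $\varepsilon_j$, and by (9) its covariance is $V-\Sigma_j$ up to negligible error. Thus the second moments of $T$ agree with $\mathcal C$ up to negligible error.

**Step 4: higher moments.**

**Lemma A.3.** *For small forms $\ell,\ell',\ell''$ and a bounded function $\varphi$ of one $T_j$:*

1. *$E\ell^4=O(d^{-2})$ and $E(\varphi\ell)=O(d^{-1})$;*
2. *$E(\varphi\ell\ell'\ell'')=O(d^{-2})$;*
3. *$E(\varphi\ell\ell')=\mu_j(\varphi)E(\ell\ell')+O(d^{-2})$.*

*Proof.* By polarization we may take $\ell=\ell'=\ell''$. Put $D_k=\alpha_k^\top\xi_k$ and $\ell_k=D_1+\dots+D_k$. Each $\ell_k$ is small. We have $D_k=|\alpha_k|\{\psi_k(T_k)+O(|h_k|)\}$ with $\psi_k$ bounded. By (9),
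$$E(D_k^2\mid\mathcal F_{k-1})=|\alpha_k|^2\{s_k+c_k^\top h_k+O(|h_k|^2)\},\tag{10}$$
with $s_k,c_k$ bounded and nonrandom.

(1) The fourth moment follows from Azuma's bound. For $k>j$ we have $E(\varphi D_k)=0$, and $|D_j|=O(1/d)$. By (9) and Cauchy–Schwarz, $E(\varphi\ell_{j-1})=c_\varphi^\top E(h_j\ell_{j-1})=O(1/d)$.

(2) For $k>j$, part (1), equation (10) and Cauchy–Schwarz give
$$E\{\varphi(\ell_k^3-\ell_{k-1}^3)\}=3E(\varphi\ell_{k-1}D_k^2)+E(\varphi D_k^3)=O(|\alpha_k|^2/d).$$
These terms sum to $O(d^{-2})$. With $\varphi=1$ the calculation holds for every $k$, so every small form has third moment $O(d^{-2})$. The increment at $k=j$ is bounded by $C|D_j|(\ell_{j-1}^2+D_j^2)$, which has mean $O(d^{-2})$. Finally, (9) gives
$$E(\varphi\ell_{j-1}^3)=\mu_j(\varphi)E\ell_{j-1}^3+O\big(E|h_j||\ell_{j-1}|^3\big)=O(d^{-2}).$$

(3) We may assume $\mu_j(\varphi)=0$, so that $E\varphi$ is negligible. For $k>j$, equation (10) and part (1) applied to $h_k$ give
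$$E\{\varphi(\ell_k^2-\ell_{k-1}^2)\}=E(\varphi D_k^2)=O(|\alpha_k|^2/d).$$
The increment at $k=j$ contributes $2|\alpha_j|E(\varphi\psi_j\ell_{j-1})+O(d^{-2})$, which is $O(d^{-2})$ by part (1). Finally, $E(\varphi\ell_{j-1}^2)=c_\varphi^\top E(h_j\ell_{j-1}^2)=O(d^{-2})$ by part (2). ∎

Let $\zeta$ be a vector of at most two linear forms in $T_j$ with bounded coefficients. Suppose its covariance under $\mu_j$ is $\Omega\succeq I/C$, and let $k$ be a vector of small forms. Expanding $\log(1+t)=t-t^2/2+t^3/3+O(t^4)$ and applying Lemma A.3 gives
$$E\log(1+\zeta^\top\Omega^{-1}[k])=E(\zeta^\top\Omega^{-1}k)-\tfrac12E(k^\top\Omega^{-1}k)+O(d^{-2}).\tag{11}$$
Suppose in addition that $k$ is a best linear predictor of $\zeta$ in the Gaussian reference, with covariance $\Gamma=O(1/d)$. Then (11) equals
$$\tfrac12\operatorname{tr}(\Omega^{-1}\Gamma)+O(d^{-2})=\tfrac12\log\frac{\det\Omega}{\det(\Omega-\Gamma)}+O(d^{-2}).\tag{12}$$

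**Step 5: the divergence.** Put $\zeta_j=U_j-\Sigma_jV^{-1}X_j$, with covariance $\Omega_j$ under $\mu_j$. Let $k_j$ be its best linear predictor, in the Gaussian reference, from all of $X$ and $U_{<j}$. By Lemma A.2, $k_j$ is small. Since $\zeta_j$ has mean zero given $X_j$ under $\mu_j$,
$$R(u\mid x)=\prod_j\mu_j(u_j\mid x_j)\,\big(1+\zeta_j^\top\Omega_j^{-1}[k_j]\big)$$
is a probability kernel.

Let $\ell_i=\beta\sum_jW_{ij}X_{j,1}$, which is also small. The benchmark has probability function $P(x)=\pi^n(x)\prod_i(1+x_{i,2}\ell_i/v')$, and these factors are bounded away from zero. Marginalization cannot increase divergence, so
$$\mathrm{KL}(Q\|P)\le\mathrm{KL}(\bar Q\,\|\,P\times R)=E_1-E_2-E_3,$$
where
$$
\begin{aligned}
E_1&=\sum_jE\log(1+U_j^\top\Sigma_j^{-1}h_j),\\
E_2&=\sum_jE\log(1+\zeta_j^\top\Omega_j^{-1}[k_j]),\\
E_3&=\sum_iE\log(1+X_{i,2}\ell_i/v').
\end{aligned}
$$

A Gaussian covariance determinant is the product of the determinants of successive conditional covariances. Thus (12) gives, with errors $O(n/d^2)$,
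$$E_1=\frac12\log\frac{\det\boldsymbol\Sigma}{\det(\boldsymbol\Sigma+M')},\qquad E_2=\frac12\log\frac{\det\mathcal C_0/\det\mathbf V}{\det\mathcal C/\det(\mathbf V+M')}.$$
We have $\det\mathcal C=\det(\boldsymbol\Sigma+M')\det(\mathbf V-\boldsymbol\Sigma)$ and $\det\mathcal C_0=\det\boldsymbol\Sigma\,\det(\mathbf V-\boldsymbol\Sigma)$. Therefore
$$E_1-E_2=\frac12\log\frac{\det\mathbf V}{\det(\mathbf V+M')}+O(n/d^2).\tag{13}$$

By (11), $E_3$ is within $O(n/d^2)$ of the expectation of $\sum_i(X_{i,2}\ell_i-\ell_i^2/2)/v'$. This quadratic form has bounded operator norm. By (8), replacing the covariance $\mathbf V+M'$ by $\mathbf V+M$ changes its expectation by $O(\mathcal D_-)$.

Under $P$, that expectation is $\sum_i\kappa_i/(2v')$, where $\kappa_i=\beta^2v/d_i$. Also under $P$, the variables $X_{j,1}$ and $X_{i,2}-\ell_i$ are all uncorrelated. Hence $\det(\mathbf V+M)=v^n\prod_i(v'-\kappa_i)$, and
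$$E_3=\frac12\log\frac{\det\mathbf V}{\det(\mathbf V+M)}+O(\mathcal D_-+n/d^2).\tag{14}$$

Finally, $\mathbf V+M'\succeq\mathbf V-\boldsymbol\Sigma\succeq I/C$. Concavity of the log-determinant and (8) give
$$\log\frac{\det(\mathbf V+M)}{\det(\mathbf V+M')}\le\operatorname{tr}\{(\mathbf V+M')^{-1}(M-M')\}\le C\mathcal D_-.$$
Subtracting (14) from (13) proves (7). ∎

### A.4 The critical eigenvalue

*Proof of Theorem 5.2.* Define
$$B_{a,b}(w)=\begin{pmatrix}a^2&\beta vw-ab\\ \beta vw-ab&b^2+\beta^2vw^2\end{pmatrix}.$$
Direct calculation gives
$$\det B_{a,b}(w)=\beta vw\,\{2ab-\beta w(v-a^2)\}.$$
If every $\sigma_i=-ab$, then in the eigenbasis of $W$ the matrix $\boldsymbol\Sigma+M$ is the direct sum of the blocks $B_{a,b}(w_k)-\operatorname{diag}(0,\beta^2v/d)$.

For the lower bound, put $(a',b')=(a+\delta,b+\delta)$. Choose $\delta$ so small that $a'^2<v$ and the value (4) at $(a',b')$ is at most $w^*+\epsilon/2$. If $w_k\ge w^*+\epsilon$, then $B_{a',b'}(w_k)$ has an eigenvalue below $-1/C$ and a positive off-diagonal entry. The corresponding unit eigenvector $x$ therefore has $x_1x_2<0$.

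Let $f$ be the $k$th vector of an orthonormal eigenbasis of $W$, and set $y=(f_ix)_{i\le n}$. At strength $(a',b')$, the value $y^\top(\boldsymbol\Sigma+M)y$ is largest when every $\sigma_i=-a'b'$. It is thus at most $-1/C$ for all admissible $\sigma$. The vectors $y$ for different $k$ are orthonormal, so
$$\mathcal D(a',b')\ge C^{-1}\,\#\{k:w_k\ge w^*+\epsilon\}.$$

For the upper bound, put $(a'',b'')=(a-2\delta,b-2\delta)$. Choose $\delta$ so small that both are positive and the value (4) at $(a'',b'')$ exceeds $w^*-\epsilon$. In the definition of $\mathcal D(a-\delta,b-\delta)$, take $\sigma_i=-a''b''$. The $k$th block then dominates
$$B_{a'',b''}(w_k)+(\delta^2-\beta^2v/d)I.$$
By the determinant formula, $B_{a'',b''}(w)\succeq0$ at $w=0$ and for $0\le w\le w^*-\epsilon$. For large $d$ and small $\epsilon'$, the block is therefore positive semidefinite whenever $w_k\in[-\epsilon',w^*-\epsilon]$. Every other block contributes at most $C$ to the deficit. Bounded $d$ forces bounded $n$, which is absorbed in $C$. Theorem 5.1 completes both bounds. ∎

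*Proof of Corollary 5.1.* The displayed inequality says that $w^*<r$. In that case the count in the lower bound of Theorem 5.2 diverges for small $\epsilon$.

If $w^*>r$, choose $\epsilon<w^*-r$. The number of eigenvalues above $w^*-\epsilon$ is bounded along a subsequence. The number below $-\epsilon'$ is bounded by assortativity, and $n/d^2\le1$. Hence $\mathcal I(a,b)$ is bounded along that subsequence. ∎

### A.5 Exact imitation

*Proof of Proposition 5.1.* For $u,s\in\{\pm1\}^n$, define
$$\nu(u,s)=4^{-n}E_P\prod_j\Big(1+\frac{u_j(Z_j-p)}a\Big)\prod_i\Big(1+\frac{s_i(Y_i-q)}b\Big).$$
These weights sum to one. Use them to mix the laws under which all outcomes are independent, with risks $p+au_j$ and $q+bs_i$. The mixture has the same multilinear moments as $P$, and so equals $P$. It remains to prove $\nu\ge0$. We use the polymer induction of Gruber and Kunz [10].

Put $t=\beta/b$ and $\tilde Z_j=Z_j-p$. Integrating out $Y$ turns the factor for ego $i$ into $1+s_i(t/d)\sum_jA_{ij}\tilde Z_j$. In the expanded product, each ego selects at most one alter.

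Treat egos and alters as $2n$ distinct symbols. A *star* $\gamma$ consists of an alter $j$ and a nonempty set $J$ of adjacent egos. Its weight is
$$\omega(\gamma)=(t/d)^{|J|}\Big(\prod_{i\in J}s_i\Big)E\big\{(1+u_j\tilde Z_j/a)\tilde Z_j^{|J|}\big\},$$
so $|\omega(\gamma)|\le(2v/a)(t/d)^{|J|}$.

For a set $\mathcal L$ of symbols, let $\Xi(\mathcal L)$ be the sum of $\prod\omega(\gamma)$ over all collections of disjoint stars in $\mathcal L$, including the empty collection. Then $4^n\nu(u,s)$ is the value of $\Xi$ at the full set.

We show by induction on $|\mathcal L|$ that $\Xi(\mathcal L)\ge\frac12\Xi(\mathcal L\setminus\{x\})>0$ for each $x\in\mathcal L$. We have
$$\Xi(\mathcal L)=\Xi(\mathcal L\setminus\{x\})+\sum_{\gamma\subseteq\mathcal L,\ \gamma\ni x}\omega(\gamma)\,\Xi(\mathcal L\setminus\gamma).$$
The inductive hypothesis gives $0<\Xi(\mathcal L\setminus\gamma)\le2^{|J|}\Xi(\mathcal L\setminus\{x\})$. It therefore suffices to show $\sum_{\gamma\ni x}2^{|J|}|\omega(\gamma)|\le1/2$.

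If $x$ is an alter, this sum is at most $(2v/a)\{(1+2t/d)^d-1\}$. If $x$ is an ego, it is at most $(2v/a)\,2t\,(1+2t/d)^{d-1}$. Both are at most $4te^{2t}v/a$. By hypothesis $t\le a/(12v)$, and this is at most $1/6$ because $a<\min(p,1-p)\le2v$. The sum is thus at most $e^{1/3}/3<1/2$. ∎
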